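# Optimal Estimation and Inference for the Minimizer of an Additive Convex Function over the Class of All Procedures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The problem of locating the minimizer of a regression function from noisy data goes back at least to Kiefer and Wolfowitz (1952). For univariate convex functions, Cai, Chen and Zhu (2024) showed that one procedure can be optimal, up to a constant, at every function at once. Chen (n.d.) studied additive convex functions of $s$ variables, with constants free of $s$. That paper established optimality among *separable* procedures, which treat each coordinate by itself, and asked what happens over the class of all procedures. We answer this question for confidence hypercubes and for the penalty for superefficiency. In both cases the answer differs from the separable one.

Let $\mathcal F$ be the set of convex functions $f:[0,1]\to\mathbb R$ with a unique minimizer $Z(f)$. Let $\mathcal F_s$ consist of the functions $\mathbf f(\mathbf x)=f_0+\sum_{i=1}^s f_i(x_i)$ with $f_0\in\mathbb R$ and $f_i\in\mathcal F$. We observe

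$$dY(\mathbf x)=\mathbf f(\mathbf x)\,d\mathbf x+\varepsilon\,d\mathbf W(\mathbf x),\qquad \mathbf x\in[0,1]^s, \tag{1.1}$$

where $\mathbf W$ is a Brownian sheet and $\varepsilon>0$ is known. The target is $Z(\mathbf f)=(Z(f_1),\dots,Z(f_s))$. Regression on a grid is treated in Section 4.

The difficulty of a component is measured by the water-filling construction of Cai, Chen and Zhu (2024). For $f\in\mathcal F$ and $t>0$, let $u$ solve $\|(u-f)_+\|=t\varepsilon$, and put

$$S(t;f)=\{x:f(x)\le u\},\qquad w(t;f)=|S(t;f)|,\qquad w_i(t)=w(t;f_i). \tag{1.2}$$

The earlier papers use the radius $\rho_z(t\varepsilon;f)$ of $S(t;f)$ about $Z(f)$, which lies between $w(t;f)/2$ and $w(t;f)$.

### 1.1. Optimal Confidence Hypercubes

Throughout, $0<\alpha\le0.3$, and

$$t_k=\Big\lceil\sqrt{\log(k/\alpha)}\Big\rceil,\qquad \Lambda=\frac{\log(s/\alpha)}{\log(1/\alpha)}.$$

A hypercube $CI=CI_1\times\dots\times CI_s$ is a product of data-dependent intervals. It is *honest*, written $CI\in\mathcal I_\alpha$, if it covers $Z(\mathbf f)$ with probability at least $1-\alpha$ for every $\mathbf f\in\mathcal F_s$. Put $\operatorname{diag}(CI)^2=\sum_i|CI_i|^2$.

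Chen (n.d., Theorems 3.3 and 3.5) works with two quantities,

$$\Gamma_1\asymp\sum_i w_i(t_1)^2,\qquad \Gamma_2\asymp\sum_i w_i(t_s)^2 .$$

Among separable hypercubes, $\Gamma_1$ is a lower bound for $\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2$ at every $\mathbf f$, but it is not attainable. The larger $\Gamma_2$ is attainable, but it is a lower bound only at some $\mathbf f$.

We remove both this gap and the restriction to separable procedures. Label the components so that $w_1(t_1)\ge\dots\ge w_s(t_1)$. We construct one honest hypercube $\widehat{CI}$ such that, for every $\mathbf f\in\mathcal F_s$,

$$\mathbb E_{\mathbf f}\operatorname{diag}(\widehat{CI})^2\ \asymp\ \inf_{CI\in\mathcal I_\alpha}\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2\ \asymp\ \sum_{k=1}^s w_k(t_k)^2 . \tag{1.3}$$

The constants are absolute, and the competitor in the infimum may be designed for the particular $\mathbf f$. Such a hypercube exists for every monotone norm of the side lengths, and also in the regression model.

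There are two consequences. Separability costs a worst-case factor of exact order $\Lambda^{2/3}$. The price of adaptation to the two-point local minimax benchmark, for which Chen (n.d., Corollary 2.1) gave the lower bound $s^{2/3}$, has exact order $(s\Lambda)^{2/3}$.

### 1.2. The Exact Penalty for Superefficiency

The estimation benchmark of Chen (n.d.) is $\beta(\mathbf f)=\sum_i\rho_z(\varepsilon;f_i)^2$. Theorem 3.1 there shows that a separable estimator with risk at most $\gamma\beta(\mathbf f)$ at one function must exceed the benchmark elsewhere by a factor of order $(\log(1/\gamma))^{2/3}$. Over all estimators, define

$$\mathcal P(\gamma;\mathbf f)=\inf\Big\{\sup_{\mathbf g\in\mathcal F_s}\frac{\mathbb E_{\mathbf g}\|\hat Z-Z(\mathbf g)\|^2}{\beta(\mathbf g)}:\ \mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2\le\gamma\beta(\mathbf f)\Big\}.$$

We determine $\mathcal P(\gamma;\mathbf f)$ up to absolute constants for every $\mathbf f$ and every $0<\gamma\le1/3$. When the components of $\mathbf f$ are identical, the result is

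$$\mathcal P(\gamma;\mathbf f)\asymp\Big(1+\frac{\log(1/\gamma)}s\Big)^{2/3}. \tag{1.4}$$

At such a function the risk can be as small as $e^{-s}\beta(\mathbf f)$ at the cost of only a constant factor elsewhere. A separable estimator would pay $s^{2/3}$.

### 1.3. Related Literature

Function-specific benchmarks were developed by Cai, Low and Xia (2013) and Cai and Low (2015). For the minimizer under smoothness assumptions see Belitser, Ghosal and van Zanten (2012), and for asymptotic inference under convexity see Deng, Han and Sen (2023).

The closest works are Cai, Chen and Zhu (2024) and Chen (n.d.). From them we take water filling, Gaussian sample splitting, the coordinate projections, and the ideas of dyadic localization by slope tests, of extrapolating lines between design points, and of alternatives with a sharpened minimum. The right side of (1.3) is equivalent to the lower bound in Theorem 3.2 of Chen (n.d.). It is proved there only for separable hypercubes, and it is not attained there.

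Several general ideas also have earlier sources. Sparse mixture priors with a chi-squared bound are familiar from Ingster (1997). Choosing multiple-testing cutoffs on one part of a split sample appears in Rubin, Dudoit and van der Laan (2006). Our change of measure for superefficiency follows Brown and Low (1996), and our superefficient estimator is of Hodges type. Brown, Low and Zhao (1997) and Cai (2008) studied superefficiency in estimating a whole function, and the latter showed that pooling information across coordinates makes it possible. The proofs below use none of these results as black boxes.

### 1.4. Organization of the Paper

Section 2 gives the benchmarks and lower bounds. Section 3 constructs the procedures and states their optimality. Section 4 treats regression, and Section 5 notes what remains open. Section 6 contains all proofs.

### 1.5. Notation

The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$. We write $\|\cdot\|$ for Euclidean and $L^2$ norms, $\Phi$ for the standard normal distribution function, and $z_a=\Phi^{-1}(1-a)$. Recall that $z_a\asymp\sqrt{\log(1/a)}$ for $0<a\le0.3$. Procedures may be randomized.

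A norm $N$ on $\mathbb R^s$ is *monotone* if $N(x)\le N(y)$ whenever $|x_i|\le|y_i|$ for all $i$. We write $N(CI)=N(|CI_1|,\dots,|CI_s|)$.

## 2. Local Benchmarks and Lower Bounds

### 2.1. Properties of the Widths

In the white noise model put $\kappa=2/3$.

**Proposition 2.1.** *Let $f\in\mathcal F$ and $t>0$.*

*(a) The set $S(t;f)$ is an interval of positive length that contains $Z(f)$ and increases with $t$. For $\lambda\ge1$,*
$$w(\lambda t;f)\le\min\{\lambda,2\lambda^\kappa\}\,w(t;f).$$

*(b) Some $g\in\mathcal F$ satisfies $\|g-f\|\le t\varepsilon$ and $|Z(g)-Z(f)|\ge w(t;f)/6$.*

*(c) Let $f(x)=Hx$ with $H>0$. There is $a_H>0$, tending to zero as $H\to\infty$, such that $Z(g)\le4a_H(\|g-f\|/\varepsilon)^\kappa$ for all $g\in\mathcal F$. On any bounded range of $t$, $w(t;f)=a_Ht^\kappa$ once $H$ is large enough.*

### 2.2. A Lower Bound for All Hypercubes

For a monotone norm $N$, define

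$$\Gamma_N(\mathbf f;\alpha)=\min_\pi N\big(w_1(t_{\pi(1)}),\dots,w_s(t_{\pi(s)})\big)^2, \tag{2.1}$$

where $\pi$ runs over the permutations of $\{1,\dots,s\}$. For the Euclidean norm we write $\Gamma$.

**Theorem 2.1 (Lower Bound for Hypercubes).** *For every $CI\in\mathcal I_\alpha$ and every $\mathbf f\in\mathcal F_s$ there is a permutation $\pi$ such that*

$$P_{\mathbf f}\big(|CI_i|\ge c\,w_i(t_{\pi(i)})\big)\ge1/5,\qquad i=1,\dots,s. \tag{2.2}$$

*Consequently $\mathbb E_{\mathbf f}N(CI)^2\ge c\,\Gamma_N(\mathbf f;\alpha)$ for every monotone norm $N$.*

Thus every honest hypercube pays for a weighted Bonferroni correction at every function. In the Euclidean case, sorting gives a nearly optimal permutation.

**Proposition 2.2.** *If $w_1(t_1)\ge\dots\ge w_s(t_1)$, then $\Gamma(\mathbf f;\alpha)\asymp\sum_kw_k(t_k)^2$.*

For example, let $j$ components equal $Hx$ with $H$ large, and let the others be much steeper. Then

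$$\Gamma_1\asymp ja_H^2t_1^{4/3},\qquad \Gamma\asymp ja_H^2t_j^{4/3},\qquad \Gamma_2\asymp ja_H^2t_s^{4/3}.$$

The correct multiplicity is the unknown number $j$ of difficult coordinates. The example also shows that $\Gamma_2/\Gamma_1$ can have order $(\log s)^{2/3}$ for fixed $\alpha$. The bound $(\log s)^{1/3}$ stated in Chen (n.d.) applies to the square root of this ratio.

### 2.3. A Lower Bound for All Estimators

For $d\in[1,\infty)^s$ put

$$U(d)=\sum_iw_i(d_i)^2,\qquad V(d)=\sum_id_i^{-4/3}w_i(d_i)^2 .$$

With $\nu=\log(1/\gamma)$, define

$$\Pi(\gamma;\mathbf f)=\max\Big\{\frac{U(d)}{V(d)}:\ d\in[1,\infty)^s,\ \sum_i(d_i-1)^2\le\nu\Big\}. \tag{2.3}$$

The maximum exists because the $w_i$ are continuous, by Proposition 2.1(a).

**Theorem 2.2 (Penalty for Superefficiency).** *For all $\mathbf f\in\mathcal F_s$ and $0<\gamma\le1/3$, we have $\mathcal P(\gamma;\mathbf f)\ge c\,\Pi(\gamma;\mathbf f)$.*

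**Proposition 2.3.** *For every $\mathbf f\in\mathcal F_s$,*
$$(1+\sqrt{\nu/s})^{4/3}\le\Pi(\gamma;\mathbf f)\le(1+\sqrt\nu)^{4/3}.$$
*If $f_1=\dots=f_s$, the lower bound is attained up to an absolute constant. The upper bound is approached when all components but one equal $Hx$ and $H\to\infty$.*

## 3. Adaptive Optimal Procedures

### 3.1. Projections

For $\psi\in L^2[0,1]$ with mean zero, let

$$Y_i(\psi)=\int\psi(x_i)\,dY(\mathbf x).$$

This variable is normal with mean $\langle\psi,f_i\rangle$ and variance $\varepsilon^2\|\psi\|^2$. Mean-zero functions of different coordinates are orthogonal, so the processes $Y_1,\dots,Y_s$ are independent. They are the projections of Chen (n.d.). A procedure is *separable* if its $i$th coordinate depends on the data only through $Y_i$.

### 3.2. The Construction

For each coordinate we first build nested intervals, one for each positive integer level $t$. Their lengths estimate the curve $t\mapsto w_i(t)$, which lets us compare coordinates.

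#### 3.2.1. Localization and Stopping

Fix $i$. Let $B_{h,k}=[kh,(k+1)h)$ and $v_h=h$. For integers $k$ with $[kh,(k+2)h]\subset[0,1]$, put

$$T_{h,k}=\frac{Y_i(\mathbb 1_{B_{h,k+1}}-\mathbb 1_{B_{h,k}})}{\varepsilon\sqrt{2v_h}} .$$

Given $t$, start from $I=[0,1]$ and $h=1$, and repeat the following steps.

1. Consider all $k$ with $[kh,(k+2)h]\subset I$. If $T_{h,k}>150t$, delete the points greater than $(k+3)h$. If $T_{h,k}<-150t$, delete the points less than $(k-1)h$. Let $I'$ be what remains of $I$.
2. If $|I'|>9h$, stop and return $J_i(t)=I$. Otherwise replace $(I,h)$ by $(I',h/2)$.

If $I'$ is ever empty, or if the loop does not end, set $J_i(t)=[0,1]$. For all sufficiently large $t$ nothing is deleted, so that $J_i(t)=[0,1]$.

#### 3.2.2. Nested Intervals

Let $I_i(t)=\bigcap_{t'\ge t}J_i(t')$, replacing any empty members of this increasing sequence by its first nonempty member. Put $C_0=45000$. For $g\in\mathcal F$, let $\Xi_i(g)$ be the least positive integer such that

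$$S(t;g)\subset I_i(t)\quad\text{and}\quad|I_i(t)|\le C_0\,w(t;g)\qquad\text{for all integers }t\ge\Xi_i(g). \tag{3.1}$$

For fixed $g$ this is a function of $Y_i$. It is finite because $S(t;g)=I_i(t)=[0,1]$ for large $t$.

**Proposition 3.1.** *For all $\mathbf f\in\mathcal F_s$, all $i$ and all integers $t\ge1$,*
$$P_{\mathbf f}\big(\Xi_i(f_i)>t\big)\le e^{-3t^2}.$$

#### 3.2.3. Inference

Let $\mathbf W'$ be an independent Brownian sheet. Then $Y^\pm=Y\pm\varepsilon\mathbf W'$ are independent observations from (1.1) with noise level $\sqrt2\varepsilon$. Compute the intervals $I_i^\pm(t)$ from them, using that noise level. Given a monotone norm $N$, define

$$\hat\pi\in\arg\min_\pi N\big(|I_1^-(t_{\pi(1)})|,\dots,|I_s^-(t_{\pi(s)})|\big),\qquad \widehat{CI}=\prod_{i=1}^sI_i^+(t_{\hat\pi(i)}). \tag{3.2}$$

For the Euclidean norm, finding $\hat\pi$ is a linear assignment problem.

#### 3.2.4. Estimation

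No splitting is needed here. Let $\tilde Z_i$ be the midpoint of $I_i(1)$. To obtain superefficiency by a factor $\gamma$ at a prescribed $\mathbf f$, compute $D=(\Xi_1(f_1),\dots,\Xi_s(f_s))$ and set

$$\hat Z=\begin{cases}Z(\mathbf f),&U(D)\le C_1\Pi(\gamma;\mathbf f)\,V(D),\\ \tilde Z,&\text{otherwise.}\end{cases} \tag{3.3}$$

Here $U$ and $V$ are those of $\mathbf f$, and $C_1$ is a sufficiently large absolute constant.

### 3.3. Statistical Optimality

**Theorem 3.1 (Inference).** *For every monotone norm $N$, the hypercube (3.2) is honest. For every $\mathbf f\in\mathcal F_s$ and integer $r\ge1$,*

$$P_{\mathbf f}\big(N(\widehat{CI})^2>Cr^2\,\Gamma_N(\mathbf f;\alpha)\big)\le3\alpha^{3r^2}. \tag{3.4}$$

*Moreover,*
$$\mathbb E_{\mathbf f}N(\widehat{CI})^2\asymp\inf_{CI\in\mathcal I_\alpha}\mathbb E_{\mathbf f}N(CI)^2\asymp\Gamma_N(\mathbf f;\alpha).$$
*The constants do not depend on $s$, $\varepsilon$, $\alpha$, $N$ or $\mathbf f$.*

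**Theorem 3.2 (Estimation).** *Let $\mathbf f\in\mathcal F_s$ and $0<\gamma\le1/3$. The estimator (3.3) satisfies*

$$\mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2\le\gamma\beta(\mathbf f),\qquad \mathbb E_{\mathbf g}\|\hat Z-Z(\mathbf g)\|^2\le C\,\Pi(\gamma;\mathbf f)\beta(\mathbf g)\quad\text{for all }\mathbf g\in\mathcal F_s.$$

*Hence $\mathcal P(\gamma;\mathbf f)\asymp\Pi(\gamma;\mathbf f)$.*

With Propositions 2.2 and 2.3, these theorems give (1.3) and (1.4).

Let $\mathcal{SI}_\alpha$ be the class of separable honest hypercubes. The two-point benchmark of Chen (n.d.) is

$$L_\alpha(\varepsilon;\mathbf f)=\sup_{\mathbf g\in\mathcal F_s}\ \inf_{CI}\ \max_{\mathbf h\in\{\mathbf f,\mathbf g\}}\mathbb E_{\mathbf h}\operatorname{diag}(CI)^2,$$

where $CI$ is required to have coverage $1-\alpha$ only at $\mathbf f$ and $\mathbf g$.

**Corollary 3.1 (Prices of Separability and Adaptation).**

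$$\inf_{CI\in\mathcal{SI}_\alpha}\sup_{\mathbf f\in\mathcal F_s}\frac{\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2}{\Gamma(\mathbf f;\alpha)}\asymp\Lambda^\kappa,\qquad \inf_{CI\in\mathcal I_\alpha}\sup_{\mathbf f\in\mathcal F_s}\frac{\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2}{L_\alpha(\varepsilon;\mathbf f)}\asymp(s\Lambda)^\kappa .$$

## 4. Nonparametric Regression

Let $n\ge2$ and $\mathcal G=\{0,1/n,\dots,1\}$. We now observe

$$y_{\mathbf x}=\mathbf f(\mathbf x)+\sigma\xi_{\mathbf x},\qquad\mathbf x\in\mathcal G^s, \tag{4.1}$$

with independent standard normal errors and known $\sigma>0$.

### 4.1. Benchmarks

Norms, means and inner products now refer to the uniform distribution on the grid. Put

$$\varepsilon=\sigma(n+1)^{-s/2},\qquad \tau=\varepsilon\sqrt{n+1},\qquad Y_i(\psi)=(n+1)^{-s}\sum_{\mathbf x}\psi(x_i)y_{\mathbf x}.$$

The statements of Section 3.1 remain true. With $u$ again solving $\|(u-f)_+\|=t\varepsilon$, define

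$$S(t;f)=\{z\in[0,1]:\ g(z)\le u\text{ for some convex }g\text{ equal to }f\text{ on }\mathcal G\}. \tag{4.2}$$

Define $w$ and $\Gamma_N$ from this set as before. The set contains the minimizer of every convex function that agrees with $f$ on the grid, so $w$ includes the discretization error.

### 4.2. Adaptive Procedures

For $y:\mathcal G\to\mathbb R$, define $E_y$ on $[0,1]$ as follows. On $\mathcal G$ it equals $y$. On $(j/n,(j+1)/n)$ it is the maximum of two lines, one interpolating $y$ at $(j-1)/n$ and $j/n$, the other at $(j+1)/n$ and $(j+2)/n$. A line that needs a point outside $[0,1]$ is omitted. Put $\hat y(x)=Y_i((n+1)\mathbb 1_{\{x\}}-1)$ for $x\in\mathcal G$.

Run the algorithm of Section 3.2.1 with $v_h=nh/(n+1)$, starting from the smallest $h\ge1$ of the form $2^j/n$. If it reaches $h=1/n$ and finds a nonempty $I'$ with $|I'|\le9/n$, end the loop and let $J_i(t)$ be the closed convex hull of

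$$\Big\{z\in I':\ E_{\hat y}(z)-\min_{I'\cap\mathcal G}\hat y\le17t\tau\Big\}. \tag{4.3}$$

Sections 3.2.2 and 3.2.3 are unchanged, except that the sample is split by adding and subtracting independent normal errors of variance $\sigma^2$.

### 4.3. Statistical Optimality

**Theorem 4.1.** *In model (4.1), Propositions 2.1, 2.2 and 3.1, Theorems 2.1 and 3.1, and Corollary 3.1 hold with $\kappa=1$ and with constants that are also free of $n$.*

In particular, $\widehat{CI}$ is again optimal at every function among all honest hypercubes. Separability now costs a factor of order $\Lambda$.

## 5. Discussion

The two-point benchmark cannot be attained adaptively in the additive model, but the smallest expected size of an honest hypercube at each function can. The only information that coordinates need to share for this is a ranking.

Our constants are large, and we have not tried to reduce them. Theorems 2.2 and 3.2 are proved only for white noise. We have not treated the minimum value of $\mathbf f$. Theorem 2.1 applies to any honest confidence set through its bounding hypercube, but it does not describe the Euclidean diameter of nonrectangular sets.

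## 6. Proofs

Sections 6.1–6.7 treat both models together, and so also prove Theorem 4.1. Sections 6.8–6.10 concern white noise.

### 6.1. Notation

For white noise, let $\mu$ be Lebesgue measure on $[0,1]$ and $\Delta=0$. For regression, let $\mu$ be uniform on $\mathcal G$ and $\Delta=1/n$. Let $\mathcal V(f)$ be the set of convex functions equal to $f$ on the support of $\mu$. In both models,
$$S=S(t;f)=\bigcup_{g\in\mathcal V(f)}\{g\le u\}.$$

Let $m=f(x_*)$ be the minimum of $f$ on the support of $\mu$, with $x_*$ in that support, and put $\eta=u-m>0$. Each set in the union is a nondegenerate interval containing $x_*$. Hence so is $S$, and clearly $Z(f)\in S$. Write $[x_-,x_+]$ for its closure and $w$ for its length. Then

$$t^2\varepsilon^2\le\eta^2\mu(S)\le\eta^2\,\frac{w+\Delta}{1+\Delta}. \tag{6.1}$$

Outside $[x_-,x_+]$ we have $f>u$. Comparison with chords from $x_*$ therefore shows that

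$$\text{chords of }f\text{ have slope}\ \ge\eta/w\ \text{ in }[x_+,1],\qquad\text{and slope}\ \le-\eta/w\ \text{ in }[0,x_-]. \tag{6.2}$$

In regression, every $g\in\mathcal V(f)$ satisfies $g\ge E_f$. The piecewise linear function through the grid values of $f$ and the extra point $(z,E_f(z))$ is convex. Hence $S=\{E_f\le u\}$. Also $E_{y+a}=E_y+a$ for constants $a$, and

$$\sup|E_y-E_{y'}|\le3\max_{\mathcal G}|y-y'|. \tag{6.3}$$

Adding a constant to a component changes neither its minimizer nor its widths. When we replace components $f_i$ by $g_i$, we always shift $g_i$ so that $g_i-f_i$ has mean zero. This does not increase $\|g_i-f_i\|$, and it gives $\|\mathbf g-\mathbf f\|^2=\sum_i\|g_i-f_i\|^2$. For an arbitrary $\mathbf g\in\mathcal F_s$, the same normalization gives $\sum_i\|g_i-f_i\|^2\le\|\mathbf g-\mathbf f\|^2$.

We use the Neyman–Pearson lemma in the form

$$P_{\mathbf f}(A)>1/2\quad\Longrightarrow\quad P_{\mathbf g}(A)>\Phi(-\|\mathbf g-\mathbf f\|/\varepsilon). \tag{6.4}$$

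### 6.2. Proof of Proposition 2.1

(a) The level $u$, and hence $S$, increases with $t$. On the support of $\mu$ we have $(m+\lambda\eta-f)_+\ge\lambda(u-f)_+$. So the depth $\eta'$ at level $\lambda t$ is at most $\lambda\eta$. By convexity, for $a\ge1$,

$$\bigcup_{g\in\mathcal V(f)}\{g\le m+a\eta\}\subset x_*+a(S-x_*). \tag{6.5}$$

Thus $w'=w(\lambda t;f)$ satisfies $w'/w\le\eta'/\eta\le\lambda$. This settles regression.

For white noise, the concave function $u-f$ dominates on $S$ the tent of height $\eta$ with apex at $x_*$. Therefore

$$\eta^2w/3\le t^2\varepsilon^2\le\eta^2w. \tag{6.6}$$

It follows that $(w'/w)^3\le\eta'^2w'/(\eta^2w)\le3\lambda^2$.

(b) Choose $z\in S(t/2;f)$ with $|z-Z(f)|\ge w(t/2;f)/3\ge w(t;f)/6$. Let $u'$ be the water level for $t/2$, and choose $\tilde f\in\mathcal V(f)$ with $\tilde f(z)\le u'$. The function
$$g(x)=\max\{\tilde f(x),u'\}+\tfrac12t\varepsilon|x-z|$$
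is convex, has unique minimizer $z$, and satisfies $\|g-f\|\le t\varepsilon$.

(c) Put $z=Z(g)$. For white noise, $H^2w^3/3=t^2\varepsilon^2$ as long as $w<1$, so take $a_H=(\sqrt3\varepsilon/H)^{2/3}$. Let $\psi(x)=(x-z/2)\mathbb 1_{[0,z]}(x)$. Since $g$ is nonincreasing on $[0,z]$, we have $\langle\psi,g\rangle\le0$, whereas $\langle\psi,f\rangle=H\|\psi\|^2$. Hence $\|g-f\|^2\ge H^2\|\psi\|^2=H^2z^3/12$, which gives the bound on $z$.

For regression, $u=t\tau$ as long as $t\tau\le H/n$, and $E_f(x)=Hx$. So take $a_H=\tau/H$. Since $E_g(z)\le g(z)\le g(0)$, inequality (6.3) gives
$$Hz=E_f(z)-f(0)\le4\max_{\mathcal G}|g-f|\le4\tau\|g-f\|/\varepsilon.\qquad\square$$

### 6.3. Proof of Theorem 2.1

**Lemma 6.1.** *There is an absolute constant $\delta\in(0,1/8]$ with the following property. Let $CI\in\mathcal I_\alpha$ and $\mathbf f\in\mathcal F_s$, and let $A$ be a set of $k\ge1$ coordinates. Suppose that $g_i\in\mathcal F$ and $\|g_i-f_i\|\le\delta t_k\varepsilon$ for $i\in A$. Then $P_{\mathbf f}(Z(g_i)\in CI_i)\ge1/2$ for some $i\in A$.*

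*Proof.* Suppose instead that each event $F_i=\{Z(g_i)\notin CI_i\}$, $i\in A$, has $P_{\mathbf f}$-probability greater than $1/2$. Put $b=\delta t_k$ and $b_i=\|g_i-f_i\|/\varepsilon\le b$. For $B\subset A$, let $\mathbf f_B$ be obtained by replacing $f_i$ with $g_i$ for $i\in B$. Then
$$\frac{dP_{\mathbf f_B}}{dP_{\mathbf f}}=\prod_{i\in B}R_i,$$
where under $P_{\mathbf f}$ the variables $\log R_i$ are independent and normal, with mean $-b_i^2/2$ and variance $b_i^2$.

*Step 1: $k$ must be large.* Honesty at $\mathbf f_{\{i\}}$ and (6.4) give $b>z_\alpha$. Since $t_k^2\le4\log(k/\alpha)$, this implies
$$4\delta^2\log(k/\alpha)\ge c\log(1/\alpha).$$
Let $k_0$ be an absolute constant, to be fixed in Step 2. As $\log(1/\alpha)>1$, a small enough $\delta$ forces $k\ge\max\{k_0,1/\alpha\}$. In particular,
$$b^2\le8\delta^2\log k\le\tfrac18\log k.$$

*Step 2: a sparse prior.* Include each $i\in A$ in $B$ independently with probability $p=k^{-3/4}$. Let $Q$ be the resulting mixture of the laws $P_{\mathbf f_B}$. Then

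$$\chi^2(Q,P_{\mathbf f})=\prod_{i\in A}\big(1+p^2(e^{b_i^2}-1)\big)-1\le e^{k^{-3/8}}-1 .$$

Given the data and any auxiliary randomization, the events $\{i\in B\}$ are independent, with probabilities

$$\frac{pR_i}{1-p+pR_i}\ge p\min\{R_i,1\}. \tag{6.7}$$

For each $i$, with $P_{\mathbf f}$-probability at least $\Phi(3)>0.99$,
$$R_i\ge e^{-3b-b^2/2}\ge e^{-9/2-b^2}\ge k^{-1/8}/100.$$
Let $M$ count the $i\in A$ for which $F_i$ occurs and $R_i\ge k^{-1/8}/100$. Then $\mathbb E_{\mathbf f}M\ge0.49k$ and $M\le k$. Hence $P_{\mathbf f}(M\ge k/10)\ge0.39$.

The hypercube covers $Z(\mathbf f_B)$ only if $B$ avoids all $M$ counted indices. On $\{M\ge k/10\}$, this has posterior probability at most $\exp(-k^{1/8}/1000)$, by (6.7). Total variation is at most $\sqrt{\chi^2}$, so averaging the noncoverage probability over the prior gives

$$\alpha\ge\Big(0.39-\sqrt{e^{k^{-3/8}}-1}\Big)\Big(1-e^{-k^{1/8}/1000}\Big).$$

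Choose $k_0$ so that the right side exceeds $0.3$ for all $k\ge k_0$. This is a contradiction. $\square$

Given a set $A$ of $k$ coordinates, choose each $g_i$ by Proposition 2.1(b) with $t=\delta t_k$. By part (a), $|Z(g_i)-Z(f_i)|\ge\delta w_i(t_k)/6$. For the index $i$ supplied by the lemma, $CI_i$ contains both points with $P_{\mathbf f}$-probability at least $1/2-\alpha\ge1/5$.

Start from $A=\{1,\dots,s\}$, set $\pi(i)=|A|$ for this index, remove it from $A$, and repeat. This proves (2.2). Jensen's inequality and monotonicity then give

$$\mathbb E_{\mathbf f}N(CI)^2\ge N\big(\mathbb E_{\mathbf f}|CI_1|,\dots,\mathbb E_{\mathbf f}|CI_s|\big)^2\ge c\,\Gamma_N(\mathbf f;\alpha).\qquad\square$$

### 6.4. Proof of Proposition 2.2

By definition $\Gamma\le\sum_kw_k(t_k)^2$. For the converse, let $\pi$ attain (2.1).

If $k\le\pi(k)^2$, then $t_k\le2t_{\pi(k)}$. These indices contribute at most $4\Gamma$ to the sum.

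If $k>\pi(k)^2$, use $kw_k(t_1)^2\le\sum_iw_i(t_1)^2\le\Gamma$ and $t_k^2\le4(1+\log k)t_1^2$. Together with Proposition 2.1(a), these give

$$w_k(t_k)^2\le4\Gamma\,\frac{1+\log k}{k}\le4\Gamma\,\frac{1+2\log\pi(k)}{\pi(k)^2}.$$

Since $\pi$ is a permutation, these terms sum to at most $C\Gamma$. $\square$

### 6.5. Proof of Proposition 3.1

Fix $i$ and an integer $t\ge1$, and write $f=f_i$. At scale $h$ put $r=h/w$, and write $T_{h,k}=\theta_{h,k}+\zeta_{h,k}$, where $\zeta_{h,k}$ is standard normal. In both models $\mu(B_{h,k})=v_h=h/(1+\Delta)$, and

$$\theta_{h,k}=\frac1{\varepsilon\sqrt{2v_h}}\int_{B_{h,k}}\big(f(x+h)-f(x)\big)\,d\mu(x).$$

*Step 1: the means.* We claim that

$$\theta_{h,k}\le t\ \text{ if }(k+2)h\le x_+,\qquad \theta_{h,k}\ge-t\ \text{ if }kh>x_-, \tag{6.8}$$

and that, when $r\ge1$,

$$\theta_{h,k}\ge tr/2\ \text{ if }kh\ge x_+,\qquad \theta_{h,k}\le-tr/2\ \text{ if }(k+2)h\le x_-. \tag{6.9}$$

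For the first part of (6.8), let $x\in B_{h,k}$ lie in the support of $\mu$. Some $g\in\mathcal V(f)$ is at most $u$ at a point to the right of $x+h$. Convexity of $g$ gives $f(x+h)-f(x)\le(u-f(x))_+$, and the Cauchy–Schwarz inequality gives $\theta_{h,k}\le t/\sqrt2$.

For the first part of (6.9), the integrand is at least $r\eta$ by (6.2). Since $h\ge\max\{w,\Delta\}$, inequality (6.1) gives $\eta\sqrt{2v_h}\ge t\varepsilon$, and the bound follows. The second parts of (6.8) and (6.9) are symmetric.

*Step 2: a good event.* Let $G_t$ be the event that
$$|\zeta_{h,k}|\le4t\sqrt{18r}$$
for all scales $h\ge w/18$ and all admissible $k$ with $[kh,(k+2)h]\subset[x_*-18h,x_*+18h]$. Note that this bound is less than $17t\sqrt r$.

In regression, require also that $|\hat y(x)-f(x)+\int f\,d\mu|\le4t\tau$ at the at most 23 grid points within $11\Delta$ of $x_*$. Each of these errors is centered normal with variance at most $\tau^2$.

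There are at most 35 values of $k$ at each scale. Number the scales $l=0,1,\dots$ from the smallest one with $h\ge w/18$, so that $18r\ge2^l$. Then

$$P_{\mathbf f}(G_t^c)\le35\sum_{l\ge0}e^{-8t^22^l}+23e^{-8t^2}\le59e^{-8t^2}.$$

In Steps 3–5 we work on $G_t$.

*Step 3: no point of $S$ is deleted.* Suppose that $S\subset I$ at scale $h$. The algorithm maintains $|I|\le18h$. Hence $h\ge w/18$, and every statistic examined is covered by $G_t$.

A deletion to the right of $(k+3)h$ can meet $S$ only if $(k+3)h<x_+$. In that case, if $r\le1$, then $T_{h,k}\le18t$ by (6.8). If $r>1$, then $(k+2)h<x_-$, and (6.9) gives
$$T_{h,k}\le t(17\sqrt r-r/2)\le144.5\,t.$$
So the deletion is not made. The left side is symmetric. By induction $S$ is retained at every scale, and in particular the loop ends.

*Step 4: the algorithm does not stop early.* Suppose that $r\ge2500$, so that $r/2-17\sqrt r>150$. Let $k=\lceil x_+/h\rceil$. If $(k+2)h\le\max I$, then $T_{h,k}$ is examined, and it exceeds $150t$ by (6.9). Otherwise $\max I<(k+2)h$. In either case
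$$\max I'\le(k+3)h<x_++4h.$$
Likewise $\min I'>x_--4h$. Thus $|I'|\le w+8h\le9h$.

Consequently, a stop caused by $|I'|>9h$ has $r<2500$, and it returns an interval of length at most $18h\le C_0w$.

*Step 5: the last step in regression.* Here $x_*\in I'$ and $|I'|\le9\Delta$, so (4.3) uses only grid points within $11\Delta$ of $x_*$. By (6.3), the statistic in (4.3) differs from $E_f(z)-m$ by at most $16t\tau$. Since $\eta^2/(n+1)\le t^2\varepsilon^2$, we have $\eta\le t\tau$. The set (4.3) therefore contains $S$ and is contained in $\{E_f\le m+33t\tau\}$.

If $w\ge\Delta$, its hull has length at most $9w$. If $w<\Delta$, then $x_*$ is the only grid point in $S$, so $\eta=t\tau$. In that case (6.5) bounds the length by $33w$.

*Step 6: conclusion.* On $G_t$ we have shown that $S(t;f)\subset J_i(t)$ and $|J_i(t)|\le C_0w(t;f)$. Since $S(t;f)$ increases with $t$, it follows that $\Xi_i(f)\le t$ on $\bigcap_{t'\ge t}G_{t'}$. The complement of this event has probability at most $60e^{-8t^2}\le e^{-3t^2}$. $\square$

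We record two consequences of (3.1) and nestedness. For every $g\in\mathcal F$ and integer $t\ge1$,

$$|I_i(t)|\le C_0\,w\big(\max\{t,\Xi_i(g)\};g\big),\qquad w(t;g)\le|I_i(t)|+w(\Xi_i(g);g). \tag{6.10}$$

### 6.6. Proof of Theorem 3.1

At noise level $\sqrt2\varepsilon$ the widths are $\bar w_i(t)=w_i(\sqrt2t)\le\sqrt2w_i(t)$. Let $\Xi_i^\pm$ be the variable $\Xi_i(f_i)$ for $Y^\pm$ at this noise level.

The permutation $\hat\pi$ is independent of $Y^+$. Conditioning on it and using Proposition 3.1, the noncoverage probability is at most
$$\sum_ke^{-3t_k^2}\le\alpha^3\sum_kk^{-3}\le\alpha.$$

To bound the size, let $\pi^*$ attain (2.1). Write $t_i^*=t_{\pi^*(i)}$ and $\hat t_i=t_{\hat\pi(i)}$, and put

$$K=\max_i\max\{1,\ \Xi_i^+/t_i^*,\ \Xi_i^-/t_i^*\}.$$

The levels $t_i^*$ are deterministic. So for integers $r\ge1$,

$$P_{\mathbf f}(K>r)\le2\sum_k(\alpha/k)^{3r^2}\le3\alpha^{3r^2}.$$

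Proposition 2.1(a) gives $\bar w_i(\max\{t_i^*,\Xi_i^\pm\})\le K\bar w_i(t_i^*)$. Apply the first part of (6.10) to $Y^+$, and then the second part to $Y^-$:

$$|I_i^+(\hat t_i)|\le C_0\bar w_i(\hat t_i)+C_0K\bar w_i(t_i^*)\le C_0|I_i^-(\hat t_i)|+2C_0K\bar w_i(t_i^*).$$

By the choice of $\hat\pi$ and by (6.10),

$$N\big((|I_i^-(\hat t_i)|)_i\big)\le N\big((|I_i^-(t_i^*)|)_i\big)\le C_0K\,N\big((\bar w_i(t_i^*))_i\big).$$

Monotonicity and the triangle inequality now give
$$N(\widehat{CI})\le\sqrt2\,(C_0^2+2C_0)\,K\,\Gamma_N^{1/2}.$$
This proves (3.4). Since $\mathbb E_{\mathbf f}K^2\le C$, it also proves $\mathbb E_{\mathbf f}N(\widehat{CI})^2\le C\Gamma_N$. Theorem 2.1 supplies the matching lower bound. $\square$

### 6.7. Proof of Corollary 3.1

*Upper bounds.* The separable hypercube $\prod_iI_i(t_s)$ is honest, because $se^{-3t_s^2}\le\alpha$. By (6.10) and Proposition 3.1, its expected squared diameter is at most $C\sum_iw_i(t_s)^2$. Proposition 2.1(a) gives

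$$\sum_iw_i(t_s)^2\le C\Lambda^\kappa\sum_iw_i(t_1)^2\le C\Lambda^\kappa\,\Gamma,\qquad \sum_iw_i(t_s)^2\le C(s\Lambda)^\kappa\sum_iw_i(z_\alpha/\sqrt s)^2 .$$

It remains to bound the last sum by $CL_\alpha$. Apply Proposition 2.1(b) in every coordinate with $t=z_\alpha/\sqrt s$. The resulting $\mathbf g$ has $\|\mathbf g-\mathbf f\|\le z_\alpha\varepsilon$. By (6.4), a hypercube with coverage $1-\alpha$ at $\mathbf f$ and $\mathbf g$ contains both minimizers with $P_{\mathbf f}$-probability at least $1/2-\alpha$. Hence $L_\alpha(\varepsilon;\mathbf f)\ge\sum_iw_i(z_\alpha/\sqrt s)^2/180$.

*Lower bounds.* Let all components of $\mathbf f$ equal $Hx$, with $H$ so large that $w_i(t)=a_Ht^\kappa$ for $t\le t_s$.

Let $CI\in\mathcal{SI}_\alpha$. By Theorem 2.1, some $i$ has $\mathbb E_{\mathbf f}|CI_i|^2\ge ca_H^2t_s^{2\kappa}$. Replace all other components by $H'x$. This leaves the law of $CI_i$ unchanged, and for large $H'$ it makes $\Gamma\le2a_H^2t_1^{2\kappa}$. The first lower bound follows.

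For the second, we bound $L_\alpha(\varepsilon;\mathbf f)$ from above. If $\|\mathbf g-\mathbf f\|\ge2z_\alpha\varepsilon$, the likelihood ratio test has both errors at most $\alpha$, so a one-point hypercube suffices. Otherwise use the smallest hypercube containing both minimizers. Proposition 2.1(c) and concavity give

$$L_\alpha(\varepsilon;\mathbf f)\le16a_H^2\sup_{\|b\|\le2z_\alpha}\sum_i|b_i|^{2\kappa}\le16a_H^2s^{1-\kappa}(2z_\alpha)^{2\kappa}.$$

On the other hand, $t_s\le2t_k$ for $k\ge s/2$, so $\Gamma=a_H^2\sum_kt_k^{2\kappa}\ge ca_H^2st_s^{2\kappa}$. Theorem 2.1 completes the proof. $\square$

### 6.8. Proof of Theorem 2.2

We need alternatives that move the minimizer and also have a small benchmark.

**Lemma 6.2.** *For $f\in\mathcal F$ and $t>0$, there is $g\in\mathcal F$ with*

$$\|g-f\|\le t\varepsilon,\qquad|Z(g)-Z(f)|\ge w(t;f)/4,\qquad w(1;g)\le4t^{-2/3}w(t;f).$$

*Proof.* By symmetry assume that $x_+-Z(f)\ge w/2$. Let $z=(Z(f)+x_+)/2$, so that $f(z)\le m+\eta/2$ by convexity. Put

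$$\phi(x)=m+\frac\eta2+\frac\eta{2w}|x-z|,\qquad g=\max\{f,\phi\}.$$

Then $g\ge\phi$ and $g(z)=\phi(z)$. Hence $z$ is the unique minimizer of $g$, and $z-Z(f)\ge w/4$.

On $[x_-,x_+]$ we have $\phi\le u$. Outside this interval, $\phi\le f$ by (6.2). Thus $0\le g-f\le(u-f)_+$, and $\|g-f\|\le t\varepsilon$.

Let $\eta'$ and $w'$ be the depth and width of $g$ at level 1. Since $g\ge\phi$, we have $w'\le4w\eta'/\eta$. Using (6.6) for both functions,
$$w'^3\le\frac{16w^2\eta'^2w'}{\eta^2}\le\frac{48w^2\varepsilon^2}{\eta^2}\le\frac{48w^3}{t^2}.\qquad\square$$

Recall that $\beta(\mathbf g)\le\sum_iw(1;g_i)^2\le4\beta(\mathbf g)$ for every $\mathbf g$.

We first show that $\mathcal P\ge c$. Choose $\mathbf f'$ with $\sum_{i>1}w(1;f_i')^2\le a^2$, where $a=w(1;f_1')$. Change its first component by Lemma 6.2 with $t=1$. The two functions are within distance $\varepsilon$, their minimizers are at least $a/4$ apart, and both have $\beta\le17a^2$. By the two-point testing bound, any estimator has risk at least $(a/8)^2\Phi(-1/2)$ at one of them.

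We may therefore assume that $\Pi=\Pi(\gamma;\mathbf f)$ exceeds a large absolute constant. Definition (2.3) gives $\Pi\le(1+\sqrt\nu)^{4/3}$, so we may assume that $\Pi\ge6$ and $2048\gamma^{3/4}\le1/4$.

Let $d$ attain (2.3), and put $A=\{i:d_i\ge2\}$. Then

$$\sum_{i\notin A}w_i(d_i)^2\le2^{4/3}V(d)\le U(d)/2. \tag{6.11}$$

Form $\mathbf g$ by applying Lemma 6.2 with $t=d_i/4$ in each coordinate $i\in A$. For these coordinates $d_i/4\le(d_i-1)/2$, so $\|\mathbf g-\mathbf f\|^2\le\nu\varepsilon^2/4$. The lemma and (6.11) give $\beta(\mathbf g)\le CV(d)$, and

$$r^2:=\|Z(\mathbf g)-Z(\mathbf f)\|^2\ge\sum_{i\in A}\frac{w_i(d_i)^2}{256}\ge\frac{U(d)}{512}\ge\frac{\beta(\mathbf f)}{512}.$$

Let $\hat Z$ have risk at most $\gamma\beta(\mathbf f)$ at $\mathbf f$, and let $F=\{\|\hat Z-Z(\mathbf f)\|\ge r/2\}$. Markov's inequality gives $P_{\mathbf f}(F)\le2048\gamma$. The likelihood ratio $dP_{\mathbf g}/dP_{\mathbf f}$ has second moment at most $e^{\nu/4}$. By the Cauchy–Schwarz inequality,
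$$P_{\mathbf g}(F)\le(2048\gamma^{3/4})^{1/2}\le1/2.$$
Therefore

$$\mathbb E_{\mathbf g}\|\hat Z-Z(\mathbf g)\|^2\ge r^2/8\ge cU(d)=c\,\Pi V(d)\ge c\,\Pi\beta(\mathbf g).\qquad\square$$

### 6.9. Proof of Proposition 2.3

The lower bound comes from $d_i=1+\sqrt{\nu/s}$ for all $i$. The upper bound holds because every feasible $d$ has $d_i\le1+\sqrt\nu$. It is approached by $d=(1+\sqrt\nu,1,\dots,1)$ when the widths of all components but the first tend to zero.

Suppose now that the components are identical. Put $\varphi(x)=x^{-4/3}w_1(x)^2$ and $\bar d=1+\sqrt{2\nu/s}$. By Proposition 2.1(a), $\varphi(x')\le4\varphi(x)$ for $x'\ge x$.

For feasible $d$, at least half of the $d_i$ are at most $\bar d$, so $V(d)\ge s\varphi(\bar d)/8$. Also $\sum_id_i^{4/3}\le s\bar d^{4/3}$, by the power mean and triangle inequalities. Splitting $U(d)=\sum_id_i^{4/3}\varphi(d_i)$ according to whether $d_i\le\bar d$ gives

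$$U(d)\le\bar d^{4/3}V(d)+4s\varphi(\bar d)\bar d^{4/3}\le33\,\bar d^{4/3}V(d).\qquad\square$$

### 6.10. Proof of Theorem 3.2

*Step 1: the risk at an arbitrary $\mathbf g$.* Put $X_i=\Xi_i(g_i)$. By Proposition 3.1, $\mathbb E_{\mathbf g}X_i^4\le C$. Both $\tilde Z_i$ and $Z(g_i)$ lie in $I_i(X_i)$, so $|\tilde Z_i-Z(g_i)|\le C_0X_iw(1;g_i)$. Minkowski's inequality gives

$$\big(\mathbb E_{\mathbf g}\|\tilde Z-Z(\mathbf g)\|^4\big)^{1/2}\le C_2\beta(\mathbf g) \tag{6.12}$$

for an absolute constant $C_2\ge1$.

It remains to bound the loss when (3.3) returns $Z(\mathbf f)$. Let $M_i=\max\{D_i,X_i\}$, so that $M_i\le D_iX_i$. At level $M_i$, property (3.1) holds for both $f_i$ and $g_i$. Hence

$$|Z(f_i)-Z(g_i)|\le|I_i(M_i)|\le C_0w_i(D_i)+C_0X_iw(1;g_i),$$

$$w_i(D_i)\le|I_i(M_i)|\le C_0w(M_i;g_i)\le2C_0(D_iX_i)^{2/3}w(1;g_i).$$

The second line gives $V(D)\le4C_0^2\sum_iX_i^2w(1;g_i)^2$. On the event $\{U(D)\le C_1\Pi V(D)\}$, the first line and $\Pi\ge1$ then give

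$$\|Z(\mathbf f)-Z(\mathbf g)\|^2\le C\,\Pi\sum_iX_i^2w(1;g_i)^2 .$$

Taking expectations and using (6.12) bounds the risk at $\mathbf g$ by $C\,\Pi\beta(\mathbf g)$.

*Step 2: reduction for the risk at $\mathbf f$.* Let $\ell=\lceil2\nu+\log(3C_2^2)\rceil$, so that $\nu\le\ell\le C\nu$. By (6.12) and the Cauchy–Schwarz inequality, it suffices to prove that

$$P_{\mathbf f}\big(U(D)>C_1\Pi V(D)\big)\le3e^{-\ell}. \tag{6.13}$$

The vector $D$ may be far from feasible in (2.3) when $s$ is large. We show that only its $\ell$ most difficult coordinates matter.

*Step 3: concentration.* Under $P_{\mathbf f}$ the $D_i$ are independent. Proposition 3.1 gives
$$\mathbb E_{\mathbf f}e^{D_i^2/2}\le e^{1/2}+\sum_{t\ge1}e^{(t+1)^2/2-3t^2}<e,\qquad P_{\mathbf f}(D_i>1)\le e^{-3}.$$
Thus, for $0\le x\le1$,

$$\mathbb E_{\mathbf f}e^{xD_i^2/2}\le e^x,\qquad \mathbb E_{\mathbf f}e^{x\mathbb 1\{D_i>1\}}\le e^{x/2}.$$

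Order the coordinates so that $a_i=w_i(1)^2$ is nonincreasing. Put $j=\min\{\ell,s\}$ and $A=\sum_{i>j}a_i$. Apply Chernoff's bound with $x=1$ for $i\le j$, and with $x=a_i/a_j$ for $i>j$. With probability at least $1-3e^{-\ell}$,

$$\sum_{i\le j}D_i^2\le4\ell,\qquad \sum_{i>j}a_iD_i^2\le2A+2\ell a_j,\qquad \sum_{i>j}a_i\mathbb 1\{D_i>1\}\le\frac A2+\ell a_j. \tag{6.14}$$

*Step 4: comparison with a feasible vector.* Assume (6.14), and put $d=(D_1,\dots,D_j,1,\dots,1)$. We claim that

$$U(D)/V(D)\le81\,U(d)/V(d). \tag{6.15}$$

If $j=s$, then $d=D$ and there is nothing to prove. Otherwise $j=\ell$. Let $U_0$ and $V_0$ be the sums of the first $\ell$ terms of $U(D)$ and $V(D)$. By the Cauchy–Schwarz inequality and the first part of (6.14),

$$U_0\ge V_0\ge a_\ell\sum_{i\le\ell}D_i^{-2}\ge\ell a_\ell/4 .$$

Since $w_i(D_i)^2\le a_iD_i^2$, the second part of (6.14) gives
$$U(D)\le U_0+2A+2\ell a_\ell\le9(U_0+A)=9U(d).$$
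The third part gives $V(D)-V_0\ge A/2-\ell a_\ell$, so
$$V(d)=V_0+A\le2V(D)+7V_0\le9V(D).$$
This proves (6.15).

Finally, put $\lambda=2\sqrt{\ell/\nu}$, which lies between 2 and an absolute constant, and let $d_i'=1+(d_i-1)/\lambda$. By (6.14), $d'$ is feasible in (2.3). Since $d_i'\le d_i\le\lambda d_i'$, we have $U(d)\le\lambda^2U(d')$ and $V(d)\ge\lambda^{-4/3}V(d')$. Hence
$$U(D)/V(D)\le81\lambda^{10/3}\,\Pi.$$
This proves (6.13) for a sufficiently large absolute constant $C_1$. Together with Theorem 2.2, it gives $\mathcal P(\gamma;\mathbf f)\asymp\Pi(\gamma;\mathbf f)$. $\square$

## References

Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* 40, 2850–2876.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

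Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25, 2607–2625.

Cai, T. T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* 99, 421–436.

Cai, T. T., Chen, R. and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. *Ann. Statist.* 52, 392–411.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* 25, 423–456.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.

Chen, R. (n.d.). Optimal estimation and inference for minimizer and minimum of multivariate additive convex function. Manuscript, Massachusetts Institute of Technology.

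Deng, H., Han, Q. and Sen, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* 118, 2721–2735.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Kiefer, J. and Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23, 462–466.

Rubin, D., Dudoit, S. and van der Laan, M. (2006). A method to increase the power of multiple testing procedures through sample splitting. *Stat. Appl. Genet. Mol. Biol.* 5, Article 19.
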